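\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm, top=2cm, right=1.5cm, bottom=2cm]{geometry}

\def\bbr{{\mathbb R}}
\def\bz{{\mathbb Z}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\l{\lambda}
\def\ii{{\rm i}}
\def\fdd{\stackrel{f.d.d.}{\longrightarrow}}
\def\eqd{\stackrel{d}{=}}
\newcommand{\ind}[1]{{\bf 1}_{#1}}
\newcommand{\halmos}{\hfill $\Box$\medskip}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{Classification of stochastically continuous limits for linear processes with tapered innovations and filters
\footnotetext[0]{\textit{Short title:} limits of tapered linear processes}
\footnotetext[0]{\textit{MSC 2020 subject classifications}. Primary 60F05, secondary 60G22, 60G51, 60E07.}
\footnotetext[0]{\textit{Key words and phrases}. Linear processes, tapered distributions, intermediate tapering, fractional L\'evy motion}}
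\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partial sums of linear processes whose innovations are centered Pareto variables with exponent $0<\a<2$, tapered at a level $b(n)\to\infty$. The filter is any square summable sequence and may depend on $n$. For hard, intermediate and soft tapering we find all stochastically continuous limits in the sense of finite-dimensional distributions. Hard tapering gives exactly the centered Gaussian processes with stationary increments. Intermediate tapering, left as an open problem by Paulauskas, gives exactly the sums of such a process and at most countably many independent moving averages driven by a truncated stable L\'evy process. Soft tapering gives a strictly larger class. Under hard or intermediate tapering we also prove a rigidity theorem, with no regular variation assumed. For a fixed filter, a stochastically continuous limit must be a linear combination of a fractional L\'evy motion and an independent fractional Brownian motion. For a fixed filter truncated at $cn$, it must be a moving average with a truncated power kernel.
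\end{abstract}

\section{Introduction}

Consider a linear process and its partial sums,
$$
X_k=\sum_{j=0}^\infty a_j\xi_{k-j},\qquad S_n(t)=\sum_{k=1}^{[nt]}X_k,\quad t\ge0,
$$
where the innovations $\xi_j$ are independent and identically distributed (i.i.d.). For a power-law filter $\{a_j\}$, the normalized sums converge to fractional Brownian motion (FBM) when the variance is finite (Davydov \cite{Dav}). They converge to linear fractional stable motion when the innovations are attracted to a stable law (Astrauskas \cite{Ast}; see also \cite{KM}). In the case of finite variance one also knows what happens for an arbitrary filter. If ${\rm Var}\,S_n(1)\to\infty$, the sums are asymptotically normal \cite[Theorem 18.6.5]{IL}, and Lamperti's theorem \cite{Lam} leaves FBM as the only possible limit process.

Quantities such as seismic moments or file sizes obey a power law only up to some large level, and this leads to tapered innovations. Let $P\{\vartheta>x\}=x^{-\a}$ for $x\ge1$, where $0<\a<2$, and let $R$ be an independent standard exponential variable. Put
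\begin{equation}\label{taper}
\zeta(b)=\vartheta\ind{[\vartheta<b]}+(b+R)\ind{[\vartheta\ge b]},\qquad \xi(b)=\zeta(b)-E\zeta(b).
\end{equation}
The $n$th sum is built from copies of $\xi(b(n))$, where $b(n)\to\infty$ and $nb(n)^{-\a}\to\kappa$. The tapering is {\it hard}, {\it intermediate} or {\it soft} according as $\kappa=\infty$, $0<\kappa<\infty$ or $\kappa=0$. One may also replace the filter by $a_j\ind{[j\le\l(n)]}$. This second tapering is {\it strong}, {\it moderate} or {\it weak} according as $\l(n)/n$ tends to zero, to a positive number or to infinity.

For independent summands, Chakrabarty and Samorodnitsky \cite{CS} obtained Gaussian, infinitely divisible and stable limit laws in the three regimes of $\kappa$. Exponentially tapered filters were studied by Sabzikar and Surgailis \cite{SS}, and recently, at the critical exponent, by Yu \cite{Yu}. Paulauskas considered linear processes with tapered innovations in \cite{P20} and combined the two taperings in \cite{P21}. For power-law filters and hard tapering he obtained Brownian motion, FBM, and a new Gaussian process, the tapered FBM of the third kind (TFBMIII). Soft tapering was added in \cite{P22}. Both \cite{P21} and \cite{P22} state that the limit process under intermediate tapering is an open problem.

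In those papers the form of the filter is prescribed and the limit is computed. Here we ask which processes can be limits at all, when nothing is assumed about the filter or the normalization. Convergence always means convergence of finite-dimensional distributions (f.d.d.), and we consider only stochastically continuous limits. By an {\it SI process} we mean a stochastically continuous process with stationary increments which vanishes at zero.

For filters depending on $n$ the answer is a trichotomy (Theorem \ref{thm3}). Under hard tapering the limits are exactly the centered Gaussian SI processes $G$. Under intermediate tapering they are exactly the processes
\begin{equation}\label{intro}
G(t)+\sum_i\int\big(g^i(t-u)-g^i(-u)\big)L_i(du).
\end{equation}
Here $G,L_1,L_2,\dots$ are independent, the $L_i$ are copies of a truncated stable L\'evy process, and the kernels satisfy an explicit summability condition. The law of (\ref{intro}) determines the kernels up to trivial changes. Under soft tapering every SI process whose f.d.d.\ lie in a certain class $\mathcal C_\a$ occurs, and no other. This includes all symmetric $\a$-stable SI processes.

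If the filter does not depend on $n$, and the tapering of innovations is hard or intermediate, the class collapses to three parameters (Theorem \ref{thm2}). At most one kernel survives in (\ref{intro}), it equals $px_+^d$, and $G$ is a multiple of FBM with Hurst index $d+1/2$. Both terms can be present together. If the fixed filter is truncated at $cn$, then the limit is a single moving average with kernel $p(x\wedge c)^d\ind{[x>0]}$. In particular, Brownian motion and TFBMIII, with any exponent $d>-1/2$, are the only limits under hard and moderate tapering. So power kernels, which in earlier work came from the hypotheses, are forced by convergence alone. We do not prove such a theorem for soft tapering.

Two standard tools are not available here. Lamperti's theorem does not apply, since the innovations change with $n$ and the limits need not be self-similar. Variances do not suffice either, since the limit can have infinite variance. We first remove narrow peaks of the summed filter, using an elementary inequality of ``variance drop'' type \cite{MB}. We then split the remainder by the concentration-compactness method of Lions \cite{Lio} (see \cite{MV} for a probabilistic version). The closest earlier classification known to us is that of Bickel and B\"uhlmann \cite{BB}. They found the closure of the set of linear processes when the innovation law is free to vary and time is not rescaled. Our constructions use their idea of producing independent copies from widely separated pieces of a filter. Uniqueness theorems for kernels are known for stable mixed moving averages \cite{SRMC}, and the cancellation by Mellin transform used below is in the spirit of \cite{JMRS}.

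Sections \ref{sec2} and \ref{sec3} deal with a general array of innovations. Section \ref{sec4} returns to (\ref{taper}) and ends with the intermediate limits for the nine cases of \cite{P21}.

\section{Limit theorems for linear processes with arbitrary filters}\label{sec2}

For each $n$ let $\eta_{n,j}$, $j\in\bz$, be i.i.d.\ copies of a variable $\eta_n$ with mean zero and finite variance. Let $a^{(n)}$ be a square summable filter, and put
$$
Z_n(t)=\sum_{k=1}^{[nt]}\sum_{j=0}^\infty a^{(n)}_j\eta_{n,k-j}.
$$
Any normalization is absorbed in the filter. We assume that
\begin{equation}\label{A}
nx^2P\{\eta_n\in dx\}\to K(dx)\ \hbox{ weakly},\qquad 0<v:=K(\bbr)<\infty. \tag{A}
\end{equation}
Define
$$
\psi(y)=\int\frac{e^{\ii yx}-1-\ii yx}{x^2}K(dx),\qquad \Phi(y)=\int(y^2\wedge x^{-2})K(dx).
$$
Let $L,L_1,L_2,\dots$ be independent two-sided L\'evy processes with $Ee^{\ii yL(1)}=e^{\psi(y)}$. Their L\'evy measure is $\nu(dx)=x^{-2}K(dx)$, $x\ne0$. The function $\Phi$ is even and nondecreasing in $|y|$, its square root is subadditive, and $\Phi(1)(1\wedge y^2)\le\Phi(y)\le vy^2$.

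We write $\Delta_tg(x)=g(x+t)-g(x)$ and $T_My=(-M)\vee(y\wedge M)$ for $M\ge1$. An integral with no indicated measure is a Lebesgue integral over $\bbr$, and $C$ denotes varying constants. For a random variable $Y$, let $\tilde Y$ be the difference of two independent copies of $Y$, and let $\|Y\|_0=(E(1\wedge Y^2))^{1/2}$. This functional is subadditive. Since $1-u^{-1}\sin u\asymp1\wedge u^2$,
\begin{equation}\label{sinc}
\|Y\|_0^2\asymp\int_0^1(1-E\cos\theta Y)d\theta,\qquad \Phi(y)\asymp-\int_0^1{\rm Re}\,\psi(\theta y)d\theta .
\end{equation}
If $Y_1$ and $Y_2$ have the same law, then inserting an independent copy gives $\|Y_1-Y_2\|_0\le2\|\tilde Y_1\|_0$. Together with (\ref{sinc}), this yields
\begin{equation}\label{cob}
\sup_t\Big\|\sum_i\int\Delta_tw^i\,dL_i\Big\|_0^2\le C\sum_i\int\Phi(w^i)\qquad\hbox{if}\quad\sum_i\|w^i\|_2^2<\infty .
\end{equation}

\begin{definition}\label{def1}
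An empty, finite or countable family of Borel functions $g^i$ is {\it admissible} if $g^i=h^i+r^i$, where $h^i$ is locally absolutely continuous and
$$
\sum_i\Big(\|(h^i)'\|_2^2+\int\Phi(r^i)\Big)<\infty .
$$
For such a family ${\bf g}$ we put $Y_{\bf g}(t)=\lim_{M\to\infty}\sum_i\int\Delta_t(h^i+T_Mr^i)\,dL_i$.
\end{definition}

For fixed $M$ the series converges in mean square. By (\ref{cob}) the limit exists in probability, uniformly in $t$, so $Y_{\bf g}$ is an SI process. It does not depend on the splitting. Indeed, the difference of two choices of $h^i$ has a square integrable derivative and a finite $\Phi$-integral, summably in $i$. These differences are therefore uniformly bounded and summable in squared $L^2$ norm, and (\ref{cob}) applies.

The process $Y_{\bf g}$ gives the precise meaning of the series in (\ref{intro}). For a single kernel we write $Y_g$. By dominated convergence, $\log|Ee^{\ii\theta Y_{\bf g}(t)}|=\sum_i\int{\rm Re}\,\psi(\theta\Delta_tg^i)$. For the same reason, the L\'evy measure of $(Y_{\bf g}(t_l))_{l\le k}$ is the image, off the origin, of
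\begin{equation}\label{levy}
\mu=\hbox{counting}\otimes\nu\otimes{\rm Leb}\qquad\hbox{under}\qquad(i,y,x)\mapsto\big(y\Delta_{t_l}g^i(x)\big)_{l\le k}.
\end{equation}

\begin{teo}\label{thm1}
Assume {\rm(\ref{A})}. For a stochastically continuous process $Z$ the following are equivalent.

{\rm(a)} For some square summable filters, $Z_n\fdd Z$ along a subsequence.

{\rm(b)} For some finitely supported filters, $Z_n\fdd Z$ along the whole sequence.

{\rm(c)} $Z\eqd G+Y_{\bf g}$, where ${\bf g}$ is admissible and $G$ is an independent centered Gaussian SI process.

\noindent If $\nu=0$, these are exactly the centered Gaussian SI processes. If $\nu\ne0$, the law of $Z$ determines the law of $G$. It also determines the nonconstant kernels up to order, shifts, additive constants and signs.
\end{teo}

\begin{remark}
Stochastic continuity cannot be omitted. Take the innovations (\ref{taper}) and the filter $(1,-1)$. Even under hard tapering, the partial sums converge to $\vartheta_t-\vartheta_0$, where the $\vartheta_t$ are i.i.d.\ Pareto variables.
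\end{remark}

{\it Proof of Theorem \ref{thm1}.} We begin with some notation. A {\it grid function} is a function which is constant on each interval $[j/n,(j+1)/n)$. For a grid function $f\in L^2$ put $I_n(f)=\sum_jf(j/n)\eta_{n,-j}$. Then
$$
Z_n(t)=I_n(\Delta_{[nt]/n}g_n),\qquad\hbox{where}\quad g_n(x)=\sum_{0\le j\le nx}a_j^{(n)} .
$$
Let $\tilde I_n$ be the same sum with symmetrized innovations, and let $\Phi_n(y)=nE(1\wedge y^2\tilde\eta_n^2)$. Like $\Phi$, this function is nondecreasing in $|y|$ and has a subadditive square root. Also $\Phi_n(y)\ge\Phi_n(1)(1\wedge y^2)$. From (\ref{sinc}) and the inequalities $1-\prod u_j\le\sum(1-u_j)\le-\log\prod u_j$ for $u_j\in[0,1]$, we obtain
\begin{equation}\label{basic}
C^{-1}\|\tilde I_n(f)\|_0^2\le\int\Phi_n(f)\le-C\int_0^1\log|Ee^{\ii\theta I_n(f)}|\,d\theta .
\end{equation}
Thus $\int\Phi_n(f)$ is small whenever $\|I_n(f)\|_0$ or $\|\tilde I_n(f)\|_0$ is small. As in (\ref{cob}),
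\begin{equation}\label{cobn}
\|I_n(\Delta_{k/n}w)\|_0^2\le C\int\Phi_n(w),\qquad k\in\bz .
\end{equation}

Under (\ref{A}), $y^{-2}n(Ee^{\ii y\eta_n}-1)\to y^{-2}\psi(y)$ uniformly on bounded sets. Hence, for $y_n\to y$,
\begin{equation}\label{Phin}
C^{-1}\Phi(y)\le\liminf\Phi_n(y_n)\le\limsup\Phi_n(y_n)\le C\Phi(y).
\end{equation}
For the same reason, grid functions $f_n$ bounded in $L^2\cap L^\infty$ satisfy
\begin{equation}\label{cf}
\log Ee^{\ii I_n(f_n)}=\int\psi(f_n)+o(1).
\end{equation}

Let $h_n$ be the function which on each interval $[k,k+1)$, $k\in\bz$, equals a median of $g_n$ on that interval. Put
$$
r_n=g_n-h_n,\qquad g_{n,M}=h_n+T_Mr_n,\qquad Z_{n,M}(t)=I_n(\Delta_{[nt]/n}g_{n,M}),
$$
$$
e_n(k)=(\Delta_1h_n(k))^2+\int_k^{k+1}1\wedge r_n^2,\qquad \e(M)=\limsup_n{\rm Leb}\{|r_n|>M\}.
$$
The first step shows that the peaks of $g_n$ may be cut off. It needs less than (\ref{A}), which will matter for soft tapering.

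\begin{prop}\label{prop1}
Suppose that $0<\liminf\Phi_n(1)\le\limsup\Phi_n(1)<\infty$. Let $Z_n\fdd Z$ along a subsequence, where $Z$ is stochastically continuous. Then the following hold along that subsequence, for every $T>0$.

{\rm(i)} $\displaystyle\lim_{\delta\to0}\limsup_n\sup_{|t|\le\delta}\int\Phi_n(\Delta_tg_n)=0$ and $\displaystyle\lim_{M\to\infty}\limsup_n\sup_{|t|\le T}\int\Phi_n(\Delta_tg_n/M)=0$.

{\rm(ii)} $\limsup_n\sum_ke_n(k)<\infty$, and $\e(M)\to0$ as $M\to\infty$.

{\rm(iii)} For fixed $M$ and large $n$ the functions $\Delta_tg_{n,M}$, $|t|\le T$, are bounded in $L^2\cap L^\infty$, and $\lim_{\delta\to0}\limsup_n\sup_{|t|\le\delta}\|\Delta_tg_{n,M}\|_2=0$.

{\rm(iv)} $\lim_M\limsup_n\int\Phi_n(r_n-T_Mr_n)=0$ and $\lim_M\limsup_n\sup_t\|Z_n(t)-Z_{n,M}(t)\|_0=0$.
\end{prop}

{\it Proof of Proposition \ref{prop1}.} Let $\rho_n(k)=\|Z_n(k/n)\|_0$ and $m=[n\delta]$. By stationarity, $\rho_n(k)\le\rho_n(k+l)+\rho_n(l)$. Averaging over $1\le l\le m$ gives
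$$
\max_{k\le m}\rho_n(k)\le\frac2m\sum_{l\le2m}\rho_n(l)\to\frac2\delta\int_0^{2\delta}\|Z(t)\|_0\,dt .
$$
Therefore
\begin{equation}\label{equi}
\lim_{\delta\to0}\limsup_n\sup_{|t-s|\le\delta}\|Z_n(t)-Z_n(s)\|_0=0 .
\end{equation}
Combined with tightness at finitely many times, this gives $\lim_M\limsup_n\sup_{t\le T}\|Z_n(t)/M\|_0=0$. Now (\ref{basic}) proves (i) for $t\in n^{-1}\bz$. For other $t$, the value $\Delta_tg_n(x)$ equals $\Delta_{t'}g_n(x)$ for one of the two neighboring grid points $t'$. So (i) holds in general.

Let $F\ge0$ be even and nondecreasing in $|y|$. By the definition of a median, $F(y-h_n(k))\le2\int_k^{k+1}F(y-g_n(x))dx$ for every $y$. Applying this once to $r_n$ and twice to $\Delta_1h_n(k)$, we get
\begin{equation}\label{median}
\int F(r_n)+\sum_kF(\Delta_1h_n(k))\le12\sup_{|t|\le2}\int F(\Delta_tg_n).
\end{equation}
Take $F(y)=1\wedge(y/M)^2$. By (i), the upper limit of the right side tends to zero as $M\to\infty$. Hence $\e(M)\to0$. Once the right side is less than one, all jumps of $h_n$ are less than $M$ in modulus and $\sum_ke_n(k)\le M^2$. This proves (ii) and the boundedness in (iii). The rest of (iii) follows from (i), (ii) and the relations
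$$
\|\Delta_th_n\|_2^2=|t|\sum_k(\Delta_1h_n(k))^2\quad(|t|\le1),\qquad|\Delta_tT_Mr_n|\le(2M\wedge|\Delta_tg_n|)+|\Delta_th_n| .
$$

For (iv) put $w=r_n-T_Mr_n$, $q=n\,{\rm Leb}\{w\ne0\}$, $U_k=\tilde I_n(w(\cdot+k/n))$ and $V_k=T_1U_k$. The $V_k$ have mean zero by symmetry, and each innovation enters at most $q$ of them. Reveal the innovations one at a time, and let $d_jV_k$ be the resulting martingale differences. They vanish unless the $j$th innovation enters $V_k$. By the Cauchy--Schwarz inequality,
$$
E\Big(\sum_{k=1}^mV_k\Big)^2=\sum_jE\Big(\sum_{k=1}^md_jV_k\Big)^2\le q\sum_{k=1}^mEV_k^2\le qm .
$$
Since $\|U_0\|_0^2=EV_0^2$, comparison of $V_0$ with $m^{-1}\sum_{k\le m}V_k$ gives
$$
\|U_0\|_0\le(q/m)^{1/2}+2\max_{k\le m}\|U_k-U_0\|_0 .
$$
For $|t|\le1$ we have $|\Delta_tw|\le|\Delta_tg_n|+C$, with $C$ independent of $M$. Moreover $\Delta_tw$ vanishes outside a set of measure $2q/n$. Taking $m=[n\delta]$ with $\delta<1$ and using (\ref{basic}), we obtain
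$$
\limsup_n\|U_0\|_0^2\le C\frac{\e(M)}\delta+C\limsup_n\sup_{|t|\le\delta}\int\Phi_n(\Delta_tg_n).
$$
Let $M\to\infty$ and then $\delta\to0$. Now (iv) follows from (\ref{basic}) and (\ref{cobn}).\halmos

The second step proves that (a) implies (c), and shows where the kernels come from.

\begin{prop}\label{prop2}
Assume {\rm(\ref{A})} and {\rm(a)}. Along a further subsequence there are integers $k_n^i$, with $|k_n^i-k_n^j|\to\infty$ for $i\ne j$, and a representation {\rm(c)} with the following properties.

{\rm(i)} Locally in measure, $g_n(k_n^i+\cdot)-h_n(k_n^i)\to g^i$. If $|x_n-k_n^i|\to\infty$ for all $i$, then $g_n(x_n+\cdot)-h_n(x_n)\to0$ in the same sense.

{\rm(ii)} If $\ell>0$ and $t_n\to t\ge0$, then
$$
\int\ell^2\wedge(\Delta_{t_n}g_n)^2\to v^{-1}{\rm Var}\,G(t)+\sum_i\int\ell^2\wedge(\Delta_tg^i)^2 .
$$
\end{prop}

{\it Proof of Proposition \ref{prop2}.} Choose integers $z_n^1,z_n^2,\dots$ successively, each maximizing $e_n$ among the integers not yet chosen. Outside the first $l$ of them, $e_n\le C/l$. Pass to a subsequence along which each difference $z_n^l-z_n^{l'}$ is ultimately constant or tends to $\pm\infty$. Keep one sequence from each group with ultimately constant differences, and call these the centers $k_n^i$. For $O_{n,N}=\bigcup_{i\le N}[k_n^i-N,k_n^i+N]$ we then have
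\begin{equation}\label{dust}
\lim_{N\to\infty}\limsup_n\sup_{k\notin O_{n,N}}e_n(k)=0 .
\end{equation}
This gives the second assertion of (i).

By Proposition \ref{prop1} and the Kolmogorov--Riesz criterion, the sequence $T_Mr_n(k_n^i+\cdot)$ is relatively compact in $L^2_{loc}$ for each $M$. As $\e(M)\to0$, we may assume that, almost everywhere,
$$
r_n(k_n^i+\cdot)\to r^i,\qquad h_n(k_n^i+\cdot)-h_n(k_n^i)\to h^i .
$$
Put $g^i=h^i+r^i$ and $g^i_M=h^i+T_Mr^i$. By Fatou's lemma, (\ref{Phin}) and Proposition \ref{prop1}(ii),(iv), the squared jumps of all the step functions $h^i$ are summable, and $\sum_i\int\Phi(r^i)<\infty$. Replacing $h^i$ by its linear interpolation changes it by a function whose squared $L^2$ norms are summable in $i$. So ${\bf g}$ is admissible, and $Y_{{\bf g}_M}(t)\to Y_{\bf g}(t)$ in probability by (\ref{cob}).

By the Arzel\`a--Ascoli theorem we may also assume that $\|\Delta_tg_{n,M}\|_2$ converges locally uniformly in $t$ for every integer $M$. Put
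$$
W_M(t)=\lim_n\|\Delta_tg_{n,M}\|_2^2-\sum_i\|\Delta_tg_M^i\|_2^2 .
$$
Fix $M$, finitely many numbers $\theta_l$, and times $t_{l,n}\to t_l\in[0,T]$. Let $f_n=\sum_l\theta_l\Delta_{t_{l,n}}g_{n,M}$ and $f^i=\sum_l\theta_l\Delta_{t_l}g_M^i$. Then $f_n(k_n^i+\cdot)\to f^i$ in $L^2_{loc}$. Polarization and Fatou's lemma give
$$
Q:=\lim_n\|f_n\|_2^2-\sum_i\|f^i\|_2^2=\frac12\sum_{l,l'}\theta_l\theta_{l'}\big(W_M(t_l)+W_M(t_{l'})-W_M(t_l-t_{l'})\big)\ge0 .
$$
So $vW_M$ is the variance function of a centered Gaussian process $G_M$ with stationary increments.

Let $\bar f_n(x)$ be the mean of $f_n$ over $[x,x+\delta]$, where $\delta<1$. Then $\bar f_n(x)^2\le C\delta^{-1}\sum_{|k-x|\le T+3}e_n(k)$. Given $\epsilon>0$, (\ref{dust}) shows that $|\bar f_n|\le\epsilon/2$ outside $O_{n,N}$ when $N$, and then $n$, is large. Hence
$$
\lim_N\limsup_n\int_{O_{n,N}^c}f_n^2\ind{[|f_n|>\epsilon]}\le4\limsup_n\|f_n-\bar f_n\|_2^2 .
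$$
By Proposition \ref{prop1}(iii) the right side tends to zero with $\delta$, so the left side is zero. It follows that, for continuous $F$ with $F(y)=F_0y^2+o(y^2)$ at zero,
\begin{equation}\label{split}
\int F(f_n)\to F_0Q+\sum_i\int F(f^i).
\end{equation}
Indeed, subtracting $F_0y^2$ reduces the claim to the case $F_0=0$. In that case the integral over $O_{n,N}^c$ is negligible, and on $O_{n,N}$ bounded convergence applies.

With $F=\psi$, relations (\ref{cf}) and (\ref{split}) give $Z_{n,M}\fdd G_M+Y_{{\bf g}_M}$, with independent summands. Next take $F(y)=\ell^2\wedge y^2$. Removing the truncation $T_M$ changes either side of (\ref{split}), for a single increment, by at most $2\ell^2\e(M)$ in the limit. So every limit point of
$$
\int F(\Delta_{t_n}g_n)-\sum_i\int F(\Delta_tg^i)
$$
lies within $4\ell^2\e(M)$ of $W_M(t)$. Hence this sequence and $W_M(t)$ have a common limit $W(t)$. Thus $G_M\fdd G$ with ${\rm Var}\,G=vW$, and (ii) holds. Proposition \ref{prop1}(iv) gives $Z\eqd G+Y_{\bf g}$. Finally, $G$ is stochastically continuous because $|Ee^{\ii Z(t)}|\le e^{-vW(t)/2}$.\halmos

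\begin{prop}\label{prop3}
For any array of innovations, let $\mathcal L$ be the class of stochastically continuous processes satisfying {\rm(b)}. A stochastically continuous f.d.d.\ limit of members of $\mathcal L$ belongs to $\mathcal L$. Under {\rm(\ref{A})}, {\rm(c)} implies {\rm(b)}.
\end{prop}

{\it Proof of Proposition \ref{prop3}.} By (\ref{equi}), members of $\mathcal L$ are SI processes. Also by (\ref{equi}), the characteristic functions in (b) converge locally uniformly, jointly in the times and the Fourier variables. The proof of (\ref{equi}), with integrals in place of sums, gives the same conclusion for SI processes converging to a stochastically continuous limit. This mode of convergence is metrizable, so a diagonal choice of filters proves the first assertion.

For $g^1,\dots,g^N\in C_c^\infty$ take $g_n(x)=\sum_{i\le N}g^i([nx]/n-in)$. For large $n$ this corresponds to a finitely supported filter, and (\ref{cf}) gives $Y_{\bf g}\in\mathcal L$. Both $C_c^\infty$ and the set of derivatives of its members are dense in $L^2$. By the first assertion and Definition \ref{def1}, $Y_{\bf g}\in\mathcal L$ for every admissible ${\bf g}$.

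Now append to ${\bf g}$ a further $N$ copies of $N^{-1/2}f$, where $f\in L^2$, and let $N\to\infty$. This adds an independent Gaussian process with variance $\frac v{2\pi}\int|e^{\ii t\omega}-1|^2|\hat f(\omega)|^2d\omega$. By \cite{NS}, every centered Gaussian SI process has variance
$$
\int|e^{\ii t\omega}-1|^2(1+\omega^{-2})\,m(d\omega)
$$
for a finite symmetric measure $m$, the integrand being $t^2$ at zero. Approximate $m$ weakly by bounded even densities which vanish near zero and infinity. Each of these corresponds to a real $f\in L^2$, and the first assertion finishes the proof.\halmos

For the last step, let $\mathcal F$ be the space of measurable functions modulo null sets and additive constants, with local convergence in measure. Let $\gamma$ be the standard normal law. The normalization $\int\arctan f\,d\gamma=0$ identifies $\mathcal F$ with a closed subset of $L^0(\gamma)$. Put
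$$
S_xg=g(x+\cdot),\qquad\mathcal E(g)=\int_0^1\!\!\int1\wedge(\Delta_tg(x))^2\,dx\,dt .
$$
The functional $\mathcal E$ is shift invariant, and $\sum_i\mathcal E(g^i)<\infty$ for admissible families. If $\mathcal E(f_k)\to0$, then $f_k\to0$ in $\mathcal F$. Similarly, if $\mathcal E(g)<\infty$, then $S_xg\to0$ as $|x|\to\infty$. For a nonconstant admissible $g$,
\begin{equation}\label{free}
yS_xg=g\ \hbox{ in }\mathcal F\qquad\hbox{implies}\qquad y=1,\ x=0 .
\end{equation}
Indeed, $\mathcal E(y^kg)=\mathcal E(g)$ for all $k\in\bz$, which forces $|y|=1$. Then $S_{2kx}g=g$ for all $k$, so $x=0$, and hence $y=1$.

\begin{prop}\label{prop4}
If $\nu\ne0$, the representation {\rm(c)} is unique in the sense stated in Theorem \ref{thm1}.
\end{prop}

{\it Proof of Proposition \ref{prop4}.} Consider two representations of $Z$. By stationarity of increments, they define the same law for negative times too. By (\ref{levy}), for any sequence $(t_l)$ the image of $\mu$ under $(i,y,x)\mapsto(y\Delta_{t_l}g^i(x))_{l\ge1}$ is the same for both, off the zero sequence.

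Choose the $t_l$ independently with law $\gamma$. By the law of large numbers and Fubini's theorem, some realization has the following property for $\mu$-almost all $(i,y,x)$, in both representations. The empirical laws of the pairs $(t_l,y\Delta_{t_l}g^i(x))$ converge to the law of $(t,y\Delta_tg^i(x))$ under $\gamma(dt)$. This law determines $yS_xg^i\in\mathcal F$ in a Borel way. Therefore the image $\mathcal N$ of $\mu$ under $(i,y,x)\mapsto yS_xg^i$ is the same on $\mathcal F\setminus\{0\}$ for both representations.

Fix a nonconstant kernel $g$ from either representation. In a given representation, consider the kernels of the form $c_iS_{x_i}g$ with $c_i\ne0$. We have $\sum c_i^2<\infty$, since $\mathcal E(cg)\ge(1\wedge c^2)\mathcal E(g)$. By (\ref{free}), for Borel sets $B\subset(0,\infty)$,
$$
\mathcal N\{yS_xg:\ |y|\in B,\ 0\le x\le1\}=\sum_i\nu\{y:|c_iy|\in B\}.
$$
Integrating $|y|^{2+\ii\omega}$, we see that $\mathcal N$ determines the product
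$$
\Xi(\ii\omega)\int|y|^{2+\ii\omega}\nu(dy),\qquad\hbox{where}\quad\Xi(z)=\sum_i|c_i|^{2+z}.
$$
The integral is nonzero for small real $\omega$. The function $\Xi$ is analytic for ${\rm Re}\,z>0$ and continuous up to the imaginary axis, so its values on a segment of that axis determine it. Its behavior as $z\to+\infty$ then gives the $|c_i|$ one after another, with multiplicities.

Finally, the characteristic functions of $Y_{\bf g}$ do not vanish, and their moduli are unaffected by shifts, constants and signs. Hence the law of $G$ is determined as well.\halmos

Clearly (b) implies (a), and $Y_{\bf g}$ is Gaussian when $\nu=0$. So Theorem \ref{thm1} follows from Propositions \ref{prop2}--\ref{prop4}.\halmos

\section{Limit theorems for linear processes with fixed and tapered filters}\label{sec3}

Now all filters are obtained from one sequence $\{a_j\}$ by truncation and normalization:
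$$
a_j^{(n)}=A_n^{-1}a_j\ind{[j\le\l(n)]},\qquad g_n(x)=\frac{s(nx\wedge\l(n))}{A_n},\qquad s(x)=\sum_{0\le j\le x}a_j .
$$
For $0<c\le\infty$ let $L_{d,c}=Y_g$ with $g(x)=(x\wedge c)^d\ind{[x>0]}$. This kernel is admissible if and only if
\begin{equation}\label{adm}
\int_0^1\Phi(x^d)dx<\infty,\qquad\hbox{and}\quad d<1/2\ \hbox{ when }c=\infty .
\end{equation}
Necessity follows from $\int\Phi(\Delta_1g)<\infty$, and for sufficiency one splits $g$ near $x=1$. The process $L_{d,\infty}$ is the fractional L\'evy motion (see \cite{BCI}, \cite{Mar}), and $L_{0,c}\eqd L$. We denote FBM by $B_H$, $0<H\le1$, where $B_1$ is a line with a normal slope.

\begin{teo}\label{thm2}
Assume {\rm(\ref{A})}, and let $A_n>0$ be arbitrary. Suppose that $Z_n\fdd Z$ along the whole sequence, where $Z$ is stochastically continuous and not identically zero.

{\rm(i)} Let $\l(n)\equiv\infty$ and $\sum a_j^2<\infty$. Then $A_n$ is regularly varying with some index $d\le1/2$, and
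$$
Z\eqd\sigma B_{d+1/2}+pL_{d,\infty}
$$
with independent summands. The first term is absent if $d\le-1/2$, and the second is absent if {\rm(\ref{adm})} fails.

{\rm(ii)} Let $\l(n)=o(n)$. Then $Z\eqd pL$ for some $p$.

{\rm(iii)} Let $\l(n)=cn$, $0<c<\infty$. Then $Z\eqd pL_{d,c}$ for some $p$ and some $d$ satisfying {\rm(\ref{adm})}. Unless $Z$ is a multiple of $L$ in law, the sequence $s(cn)$ is ultimately of one sign and regularly varying with index $d\ne0$.
\end{teo}

\begin{remark}
There is no such rigidity for unrestricted weak tapering. Take the filters from Theorem \ref{thm1}(b) and write the blocks $A_1a^{(1)},A_2a^{(2)},\dots$ one after another. Pad them with zeros so that the $n$th block ends at some $\l(n)\ge n^2$. Choose $A_n$ so large that the earlier blocks contribute variance at most $1/n$ to $Z_n(t)$ for $t\le n$. Thus every process of Theorem \ref{thm1} arises from a single, possibly unbounded, sequence $\{a_j\}$ and a suitable $\l(n)$.
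\end{remark}

{\it Proof of Theorem \ref{thm2}(i).} The first step is to find the scaling of $A_n$. For all $m$ and $n$,
\begin{equation}\label{scale}
A_mg_m(x)=A_ng_n(mx/n).
\end{equation}
Let $m,n\to\infty$ with $m/n\to\tau\in(0,\infty)$, and suppose that $A_n/A_m\to0$. Then Proposition \ref{prop1}(i) gives $\sup_{|t|\le2}\int1\wedge(\Delta_tg_m)^2\to0$. By (\ref{median}), $\sum_ke_m(k)\to0$, so $Z_{m,M}(t)\to0$ for every $M$. This gives $Z=0$, which is excluded. By symmetry, all limit points $\rho$ of $A_n/A_m$ lie in $(0,\infty)$.

Put $V=v^{-1}{\rm Var}\,G$. If $\nu=0$, we take $G=Z$ and regard the family of kernels as empty. By Proposition \ref{prop4}, $V$ depends only on the law of $Z$. Pass to a subsequence along which $A_n/A_m\to\rho$ and Proposition \ref{prop2} applies to both $n$ and $m$. In part (ii) of that proposition let $\ell\to0$ if $\nu\ne0$, and let $\ell\to\infty$ if $\nu=0$. Then (\ref{scale}) gives
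$$
V(t)=\rho^2\tau^{-1}V(\tau t).
$$
If $\nu\ne0$, part (i) identifies the nonconstant kernels with the nonzero limits of shifts of $g_n$, shifts at bounded distance being counted once. Hence, by (\ref{scale}) and Proposition \ref{prop4}, the families $\{\rho g^i(\tau\cdot)\}$ and $\{g^i\}$ coincide in $\mathcal F\setminus\{0\}$ up to order, shifts and signs.

These relations determine $\rho$ from $\tau$. This is clear if $V\not\equiv0$. Otherwise there is a nonconstant kernel, and two values of $\rho$ would make the family invariant under multiplication by some $y>1$. That is impossible, by (\ref{free}) and $\sum\mathcal E(g^i)<\infty$. So $A_n/A_m$ converges whenever $m/n\to\tau$. Therefore $A_n$ is regularly varying with some index $d$ \cite[Theorem 1.4.1]{BGT}, and $\rho=\tau^{-d}$. Now $V(t)=V(1)t^{2d+1}$, so $G=\sigma B_{d+1/2}$, with $-1/2<d\le1/2$ if $\sigma\ne0$. It remains to treat the kernels when $\nu\ne0$.

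The second step shows that each kernel is homogeneous about some point. Let $\mathcal P\subset\mathcal F$ consist of zero and the orbits $\{S_xg:x\in\bbr\}$ of the functions $g=\pm g^i$. Each orbit becomes compact when zero is added, and only finitely many orbits leave a given neighborhood of zero. Using (\ref{free}), we see that every nonzero $g\in\mathcal P$ has a closed neighborhood $\mathcal U_g$ with
\begin{equation}\label{nbhd}
\mathcal U_g\cap\mathcal P\subset\{S_xg:|x|\le1\}.
\end{equation}
Put $D_\tau g=\tau^{-d}g(\tau\cdot)$. The curve $\tau\mapsto D_\tau g$ is continuous and lies in $\mathcal P\setminus\{0\}$. By (\ref{nbhd}) it stays in one orbit, so $D_\tau g=S_{u(\tau)}g$. Since $D_\tau S_x=S_{x/\tau}D_\tau$ and the maps $D_\tau$ commute,
$$
u(\tau)+u(\tau')/\tau=u(\tau')+u(\tau)/\tau' .
$$
Hence $u(\tau)=x_0(1-1/\tau)$ for some $x_0$, and $S_{x_0}g$ is fixed by every $D_\tau$. We call such an element {\it homogeneous}. Each orbit contains exactly one, because $D_2S_xg=S_{x/2}g$ for homogeneous $g$.

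The third step follows a kernel from one scale to the next. For $z\in\bbr$ let $P_n(z)=s(z+n\,\cdot)/A_n\in\mathcal F$. By Propositions \ref{prop2} and \ref{prop4}, every sequence $P_n(z_n)$ with $n\to\infty$ is relatively compact, and its limit points lie in $\mathcal P$. Moreover, $P_n(z_n)\to f$ implies $P_{2n}(z_n)\to D_2f$. We claim that, for homogeneous $g\ne0$ and all large $n$,
\begin{equation}\label{track}
P_n(z)\in\mathcal U_g\qquad\hbox{implies}\qquad P_{2n}(z')\in\mathcal U_g\ \hbox{ for some }z'\hbox{ with }|z'-z|\le n .
\end{equation}
Otherwise there is a sequence of counterexamples with $P_n(z_n)\to S_xg$, $|x|\le1$. Then $P_n(z_n-xn)\to g$, and so $P_{2n}(z_n-xn)\to D_2g=g$. This is a contradiction.

Suppose that the family in Proposition \ref{prop2} has two nonconstant kernels. Let $g$ and $g^*$ be their homogeneous shifts, which may be equal. For arbitrarily large $n$ there are $z,z^*$ such that
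$$
P_n(z)\in\mathcal U_g,\qquad P_n(z^*)\in\mathcal U_{g^*},\qquad w:=|z-z^*|/n>10 .
$$
Applying (\ref{track}) to both points replaces $w$ by a number in $[w/2-1,w/2+1]$. After finitely many steps we reach $4\le w\le10$. So such configurations occur at arbitrarily large scales. Passing to a limit and using (\ref{nbhd}), we get $g^*=S_xg$ with $|x|\ge2$. This is impossible, since an orbit has only one homogeneous element. Thus there is at most one nonconstant kernel.

Let $g$ be its homogeneous shift. Iterating (\ref{track}) from one pair $(n,z)$, we obtain $n_k=2^kn$ and points $z_k$ with $P_{n_k}(z_k)\in\mathcal U_g$ and $|z_k-z|\le n_k$. Hence $P_{n_k}(0)$ has a limit point of the form $S_xg$. Each $P_n(0)$ vanishes on the negative half-line, so $g$ is constant near $-\infty$. By homogeneity it is constant on $(-\infty,0)$. Taking this constant to be zero, we have $g(\tau\cdot)=\tau^dg$ almost everywhere for each $\tau$. Therefore $g(x)=px^d\ind{[x>0]}$.\halmos

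{\it Proof of Theorem \ref{thm2}(ii) and (iii).} Here $g_n$ vanishes on $(-\infty,0)$ and is constant on $[\l(n)/n,\infty)$. By Proposition \ref{prop2}, the sequence $g_n$ is relatively compact for local convergence in measure. A limit point $g$ is the only possible nonconstant kernel, and part (ii) of that proposition, with bounded convergence, gives $G=0$. So $Z\eqd Y_g$ for every limit point $g$. Call $p\ind{(x_0,\infty)}$ a {\it one-step function}. For such a kernel $Y_g\eqd pL$. This proves (ii).

In (iii) we may assume that $Z$ is not a multiple of $L$. Then no limit point is a one-step function, and in particular none vanishes on $(0,c)$. By compactness, there is $\tau_0<1$ such that none vanishes on $(0,\tau_0c)$. Relation (\ref{scale}) still holds for $m\le n$ and $x\le c$. It follows that $A_m\asymp A_n$ for $\tau_0n\le m\le n$ and large $n$. By iteration, the same holds for $\epsilon n\le m\le n$, for each $\epsilon>0$.

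As $t\to\infty$, we have $t^{-1}\log|Ee^{\ii\theta Y_g(t)}|\to{\rm Re}\,\psi(\theta g(\infty))$. So the law of $Z$ determines $q=|g(\infty)|$, and $|s(cn)|/A_n\to q$. Let
$$
E_n=\{x\in(0,c):\ [nx]=[cm]\hbox{ for some integer }m\le n\}.
$$
The indicators of $E_n$ converge weakly to $1\wedge c^{-1}$ on $(0,c)$. On $E_n\cap(\epsilon,c)$ we have $|g_n|=(q+o(1))A_m/A_n$. Hence $|g|\asymp q$ almost everywhere on $(\epsilon,c)$. Consequently $q>0$, and $g\ne0$ almost everywhere on $(0,c)$.

Let $\Lambda$ be the compact set of limit points of $g_n^*=s(n(\cdot\wedge c))/s(cn)$. Each $g\in\Lambda$ equals $0$ on $(-\infty,0)$, is nonzero almost everywhere on $(0,c)$, and equals $1$ on $(c,\infty)$. Also $Z\eqd\pm qY_g$ for one of the signs. We show that $\Lambda$ is a single point. If $\nu\ne0$, this follows from Proposition \ref{prop4}.

If $\nu=0$, we use the classical description of phase retrieval by zeros of entire functions \cite{Wal}. The Fourier transform of the distributional derivative of $g\in\Lambda$ is
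$$
F_g(\omega)=e^{\ii\omega c}(1+J_g(\omega)),\qquad J_g(\omega)=-\ii\omega\int_0^cg(c-x)e^{-\ii\omega x}dx .
$$
The variance of $Z$ determines $|F_g|$ on $\bbr$. So the entire function $\Sigma(\omega)=F_g(\omega)F_g(-\omega)$ is the same for all $g\in\Lambda$. Since $\int_0^cg^2\le\|\Delta_cg\|_2^2$ is bounded on $\Lambda$, the function $F_g$ depends continuously on $g$, uniformly on compact sets. By Hurwitz's theorem, the order of $F_g$ at each zero of $\Sigma$ is locally constant on $\Lambda$. By Hadamard's theorem, these orders determine $F_g$ up to a factor $e^{\ii x_0\omega}$ with real $x_0$. This factor shifts $g$, and a shift is excluded because the support of $g$ begins at zero. Hence $\Lambda$ is totally disconnected.

Now let $(g,\bar g)$ be a limit point of $(g_n^*,g_{n+1}^*)$. Then $\bar g=\rho g$ on $(0,c)$ for some real $\rho$, and $|1+J_g|=|1+\rho J_g|$ on $\bbr$. If $\rho\ne1$, this means
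$$
2\,{\rm Re}\,J_g+(1+\rho)|J_g|^2=0 .
$$
For $\rho=-1$ the sine transform of $g(c-\cdot)$ on $(0,c)$ would vanish, which is impossible. For other $\rho$ we get $|1+(1+\rho)J_g|=1$ on $\bbr$. Then this entire function has no zeros, so Hadamard's theorem shows that $(1+\rho)g\ind{(0,c)}+\ind{(c,\infty)}$ is a one-step function. Thus $g$ is a nonzero constant on $(0,c)$. Choose $x_n\in E_n\cap(c/3,c/2)$ such that $g_n^*(x_n)$ tends to this constant, and let $[cm]=[nx_n]$. Then $g_m^*\to\ind{(0,\infty)}$, which was excluded.

So $\rho=1$, and the distance between $g_n^*$ and $g_{n+1}^*$ tends to zero. The limit set of a relatively compact sequence with this property is connected. Therefore $\Lambda$ is a single point in this case too.

We have proved that $g_n^*\to g$. If $m\le n$ and $m/n\to\tau\in(0,1]$, then (\ref{scale}) shows that $s(cm)/s(cn)$ converges to the number $\rho(\tau)\ne0$ for which $g(\tau\cdot)=\rho(\tau)g$ on $(0,c)$. Since $\rho(1)=1$, the sequence $s(cn)$ is ultimately of one sign, and it is regularly varying with some index $d$. Evaluating $g_n^*$ on $E_n$, we find $g(x)=(x/c)^d$ on $(0,c)$. Finally, $d\ne0$ because $g$ is not a one-step function.\halmos

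We now show that these limits occur. Suppose that, for some $0<\a_*\le2$,
\begin{equation}\label{growth}
\Phi_n(y)\le C|y|^{\a_*}\qquad\hbox{for all }n\hbox{ and }y .
\end{equation}
Under (\ref{A}) this always holds with $\a_*=2$.

\begin{prop}\label{prop5}
Assume {\rm(\ref{A})} and {\rm(\ref{growth})}.

{\rm(i)} Let $s$ be ultimately positive and regularly varying with index $d>-1/\a_*$. Let $\l(n)\to\infty$ and $\l(n)/n\to c\in[0,\infty]$, where $\l(n)\equiv\infty$ is allowed. If $c=\infty$, assume also that $d<1/2$ and $a_j=O(s(j)/j)$. For $c>0$ and $A_n=s(n)$ we have $Z_n\fdd L_{d,c}$. For $c=0$ and $A_n=s(\l(n))$ we have $Z_n\fdd L$.

{\rm(ii)} Each process $\sigma B_{d+1/2}+pL_{d,\infty}$ with $|d|<1/2$ and independent summands is the limit for some fixed square summable filter. So is each process $\sigma B_1$.
\end{prop}

{\it Proof of Proposition \ref{prop5}.} (i) Let $0<\epsilon<c$ and $w_n=g_n\ind{[0,[\epsilon n]/n)}$. By (\ref{growth}) and Karamata's theorem, $\limsup_n\int\Phi_n(w_n)\le C\epsilon^{1+d\a_*}$. The increments of $g_n-w_n$ converge almost everywhere to those of $(x\wedge c)^d\ind{[x\ge\epsilon]}$. If $c<\infty$, they are bounded and have bounded support. If $c=\infty$, Potter's bounds dominate them by $C(1+|x|)^{d'-1}$ with $d<d'<1/2$. So they converge in $L^2$, and (\ref{cf}) applies. Now let $\epsilon\to0$ and use (\ref{cob}) and (\ref{cobn}). If $c=0$, take $w_n=g_n-\ind{[0,\infty)}$, for which $\int\Phi_n(w_n)=O(\l(n)/n)$.

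(ii) Let $\chi(x)=(1-|x|)_+$, $A_n=n^d$, $s(0)=0$, and
$$
s(j)=pj^d+\sigma'\sum_{k\ge1}k^{d-1/2}\chi\Big(\frac{j-k^3}k\Big),\qquad j\ge1 .
$$
The filter is square summable because $\sum k^{2d-2}<\infty$. The first term is treated as in (i). The terms with $k\le\epsilon n$ contribute to $g_n$ a function with squared $L^2$ norm $O(\epsilon^{2d+1})$. For large $n$, the increments $\Delta_t$ of the remaining terms have disjoint supports, which move to infinity. Their sum tends to zero uniformly, and its squared $L^2$ norm tends to
$$
\int_\epsilon^\infty y^{2d}\|\Delta_{t/y}\chi\|_2^2\,dy .
$$
By (\ref{cf}), these terms add an independent Gaussian process. Since $\|\Delta_u\chi\|_2^2\le C(1\wedge u^2)$, the integral tends to a finite positive multiple of $t^{2d+1}$ as $\epsilon\to0$. A suitable $\sigma'$ therefore gives $\sigma B_{d+1/2}$.

For $B_1$ take $a_j=j^{-1/2}/\log j$, $j\ge2$, and $A_n=(n/\log n)^{1/2}$. Since $\sum_{j>n}a_j^2\sim1/\log n$, we have $\|\Delta_tg_n\|_2^2\to t^2$, while $\|\Delta_tg_n\|_\infty\to0$. Now (\ref{cf}) applies.\halmos

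\section{Limit theorems for linear processes with tapered innovations and filters}\label{sec4}

We return to the innovations (\ref{taper}). Let $L^\circ$ be the centered L\'evy process without Gaussian part whose L\'evy measure is
$$
\nu^\circ(dx)=\a x^{-1-\a}\ind{(0,1)}(x)dx+\delta_1(dx),
$$
and let $\psi^\circ$ be its exponent. Let $\mathcal C_\a$ be the class of weak limits, in all dimensions $k$, of the laws of finite sums $\sum_jv_jL_j^\circ(\tau_j)$. Here $v_j\in\bbr^k$, $\tau_j>0$, and the $L_j^\circ$ are independent copies of $L^\circ$.

\begin{teo}\label{thm3}
Let $0<\a<2$, $b(n)\to\infty$ and $nb(n)^{-\a}\to\kappa\in[0,\infty]$. Consider all stochastically continuous f.d.d.\ limits of
$$
\sum_{k=1}^{[nt]}\sum_{j=0}^\infty a_j^{(n)}\xi_{k-j}(b(n))
$$
for arbitrary square summable filters $a^{(n)}$. They are exactly the following processes.

{\rm(i)} If $\kappa=\infty$: the centered Gaussian SI processes.

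{\rm(ii)} If $0<\kappa<\infty$: the processes $G+Y_{\bf g}$ of Theorem \ref{thm1}, with $L(t)=L^\circ(\kappa t)$ and $\Phi(y)\asymp y^2\wedge|y|^\a$.

{\rm(iii)} If $\kappa=0$: the SI processes whose f.d.d.\ belong to $\mathcal C_\a$.

\noindent Theorem \ref{thm2} and Proposition \ref{prop5} apply in case {\rm(i)} with $\eta_n=(nb(n)^{2-\a})^{-1/2}\xi(b(n))$ and $\a_*=2$. They apply in case {\rm(ii)} with $\eta_n=\xi(b(n))/b(n)$ and $\a_*=\a$. In both cases the integral in {\rm(\ref{adm})} is finite exactly when $d>-1/\a_*$, so every process listed in Theorem \ref{thm2} occurs.
\end{teo}

{\it Proof of Theorem \ref{thm3}.} We write $b,\zeta,\xi$ for $b(n),\zeta(b),\xi(b)$. As $b\to\infty$,
\begin{equation}\label{pareto}
b^\a x^2P\{\xi/b\in dx\}\to x^2\nu^\circ(dx)\quad\hbox{weakly}.
\end{equation}
With $\zeta$ in place of $\xi$ this is immediate from (\ref{taper}). The centering has no effect, since $E\zeta=O(b^{1-\a}+\log b)$ and hence $b^\a(E\zeta/b)^2\to0$. Also $P\{\zeta>x\}\le Cx^{-\a}$ uniformly in $b$, so $E(1\wedge y^2\zeta^2)\le C|y|^\a$.

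Thus (\ref{A}) holds with $K=\frac2{2-\a}\delta_0$ in case (i), and with $K(dx)=\kappa x^2\nu^\circ(dx)$ in case (ii). Condition (\ref{growth}) holds with the stated $\a_*$. Theorem \ref{thm1} gives (i) and (ii), and the final assertions follow. Part (iii) is the content of the next two propositions.

\begin{prop}\label{prop6}
If $\kappa=0$, the f.d.d.\ of every stochastically continuous limit belong to $\mathcal C_\a$.
\end{prop}

{\it Proof of Proposition \ref{prop6}.} Take $\eta_n=n^{-1/\a}\xi$. Since $b/n^{1/\a}\to\infty$, we have
$$
C^{-1}\le nP\{\zeta>n^{1/\a}+2\}P\{\zeta\le2\}\le\Phi_n(1)\le C
$$
for large $n$, and Proposition \ref{prop1} applies. Fix a large $M$, and let $f_n=\sum_l\theta_l\Delta_{[nt_l]/n}g_{n,M}$. Put $y_j=n^{-1/\a}f_n(j/n)$ and $p_j=E(1\wedge y_j^2\zeta^2)$. The estimates below are uniform for bounded $\theta_l$.

We have $\sum_jy_j^2=n^{1-2/\a}\|f_n\|_2^2\to0$. Restricting to the event that an independent copy of $\zeta$ is at most $2$, we get
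$$
\sum_jp_j\le C\sum_jy_j^2+C\int\Phi_n(f_n).
$$
The right side is bounded, by Proposition \ref{prop1}(i),(iv).

Let $k_j(x)=e^{\ii y_jx}-1-\ii y_jx$. For any $\ell>0$, splitting at $\zeta=\ell$ and using the Cauchy--Schwarz inequality gives
$$
|\log Ee^{\ii y_j\xi}-Ek_j(\zeta)|\le C\big(E(1\wedge|y_j|\zeta)\big)^2\le C(\ell^2y_j^2+\ell^{-\a}p_j).
$$
Next, $b^{-\a}\psi^\circ(by_j)=\int_0^bk_j(x)\a x^{-1-\a}dx+b^{-\a}k_j(b)$ and $|k_j'(x)|\le2|y_j|(1\wedge|y_j|x)$. Therefore
$$
|Ek_j(\zeta)-b^{-\a}\psi^\circ(by_j)|\le Cy_j^2+Cb^{-\a}|y_j|(1\wedge|y_j|b)\le Cy_j^2+C(|y_j|\vee b^{-1})p_j .
$$
Sum over $j$, let $n\to\infty$, and then let $\ell\to\infty$. We obtain
$$
\log Ee^{\ii I_n(f_n)}-\sum_jb^{-\a}\psi^\circ(by_j)\to0 .
$$
The $y_j$ are linear in $(\theta_l)$, so the last sum is the exponent of a law in $\mathcal C_\a$. This class is closed, and Proposition \ref{prop1}(iv) completes the proof.\halmos

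\begin{prop}\label{prop7}
If $\kappa=0$, every SI process $Z$ with f.d.d.\ in $\mathcal C_\a$ belongs to the class $\mathcal L$ of Proposition \ref{prop3}.
\end{prop}

{\it Proof of Proposition \ref{prop7}.} Take $\eta_n=\xi/b$. Let $g^1,\dots,g^N$ be step functions with finitely many jumps which vanish on $(-\infty,0)$, and let $\tau_1,\dots,\tau_N>0$. Let $g_n$ be the sum of $[\tau_jb^\a/n]$ copies of $g^j([nx]/n)$ for each $j$, all shifted to the right by distinct multiples of $n$. By (\ref{pareto}), $b^\a\log Ee^{\ii y\xi/b}\to\psi^\circ(y)$ locally uniformly. Since $b^\a/n\to\infty$, the class $\mathcal L$ contains the process whose f.d.d.\ have exponents
\begin{equation}\label{mix}
\sum_j\tau_j\int\psi^\circ\Big(\sum_l\theta_l\Delta_{t_l}g^j(x)\Big)dx .
\end{equation}

For an integer $m$ put $\pi(x)=m\wedge([mx_+]/m)$. For $0\le t_l\le T$ define
$$
\Psi_m(x)=\log E\exp\Big(\ii\sum_l\theta_l\big(Z(\pi(x+t_l))-Z(\pi(x))\big)\Big).
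$$
This function takes finitely many values and vanishes outside $[-T,m]$. The vector $(Z(k/m))_{1\le k\le m^2}$ is a weak limit of sums $\sum_jv_jL_j^\circ(\tau_j)$. For such a sum let $g^j(x)$ be the coordinate of $v_j$ with index $m\pi(x)$, the coordinate with index zero being $0$. Use these kernels in (\ref{mix}) with the weights $\tau_j/m$. The resulting exponents converge to $m^{-1}\int\Psi_m$, which is continuous in the $\theta_l$ and $t_l$. By Proposition \ref{prop3}, it is the exponent of a member of $\mathcal L$.

By stationarity of increments, $\Psi_m(x)$ is the exponent of $Z$ at the times $\pi(x+t_l)-\pi(x)$. These times always lie in $[0,T+1]$, and for $0\le x\le m-T$ they are within $1/m$ of the $t_l$. By stochastic continuity, $m^{-1}\int\Psi_m$ converges to the exponent of $Z$ as $m\to\infty$. Proposition \ref{prop3} now gives $Z\in\mathcal L$.\halmos

Every stochastically continuous limit is an SI process by (\ref{equi}). So Propositions \ref{prop6} and \ref{prop7} give (iii), and Theorem \ref{thm3} is proved.\halmos

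The three classes in Theorem \ref{thm3} increase strictly. The second contains the non-Gaussian process $L$. It lies in the third, because $\mathcal C_\a$ contains the centered Gaussian laws and the laws of integrals with respect to $L^\circ$. As $y\to\infty$, the variable $y(L_1^\circ(y^{-\a})-L_2^\circ(y^{-\a}))$ converges to a symmetric $\a$-stable variable $\varsigma$. So the third class contains every symmetric $\a$-stable SI process, for example $t\varsigma$. This process is not in the second class, since $Y_{\bf g}(t)/t\to0$ in probability as $t\to\infty$.

We finish with the problem as it was posed in \cite{P21}. Let $0<\kappa<\infty$, $L(t)=L^\circ(\kappa t)$ and $a_j\sim j^{-\beta}$. Let $\l(n)=cn^{\gamma_1}$ with $\gamma_1>0$, or let $\l(n)\equiv\infty$. Divide the partial sums by $b(n)s(\l(n))$ under strong tapering, and by $b(n)s(n)$ otherwise. Proposition \ref{prop5}, applied to $\pm a_j$, gives the following limits.
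$$
\begin{array}{l|ccc}
&\hbox{strong}&\hbox{moderate}&\hbox{weak or none}\\ \hline
1/2<\beta<1&L&L_{1-\beta,c}&L_{1-\beta,\infty}\\
\beta>1,\ \ \sum_{j\ge0}a_j\ne0&L&L&L\\
1<\beta<1+1/\a,\ \ \sum_{j\ge0}a_j=0&L&L_{1-\beta,c}&L_{1-\beta,\infty}
\end{array}
$$
The last row goes beyond the Gaussian range $\beta<3/2$. For $3/2\le\beta<1+1/\a$, formula (\ref{levy}) shows that its last two limits have infinite variance, although all moments of the partial sums are finite.

\end{document}
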